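# Active Estimation of F-Measures When the Test Likelihood Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Active estimation of the $F_\alpha$-measure lets the model under evaluation decide which instances are labeled. The resulting error depends on how well the model fits the test labels, which is unknown when the sample is drawn. We ask how close a single sampling distribution can come to the minimax asymptotic variance for all values of the model's excess log-loss at once. For fixed $0<\alpha<1$, independent draws and log-odds bounded by $M$, the best factor on the worst pool is $\Theta(\ln M)$. An average of about $\ln M$ tempered versions of the model attains it, and the lower bound holds even for efficient estimators. By comparison, the distribution of Sawade, Landwehr, and Scheffer can lose a factor exponential in $M$. Its usual repairs, tempering and mixing with the uniform distribution, can each lose a factor of order $M/\ln^3M$, even when tuned to the excess log-loss. When the model is exactly right, the variance of the original method is within a factor $3+2\sqrt2$ of the best Cramér–Rao bound, and this constant is sharp.

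## 1 Introduction

This paper studies the limits of evaluating a classifier on a sample chosen by its own confidence values. Sawade, Landwehr, and Scheffer [10] derive the variance-minimizing sampling distribution for $F_\alpha$-measures, and substitute the model for the unknown label distribution. In their spam experiment, the benefit of doing so shrinks as the likelihood of the test labels falls. One would like a sampling distribution that gives the best guarantee possible at every likelihood. We determine how nearly this can be achieved.

Let $D$ be a pool of $m$ instances, and write $\int_S g=\frac1m\sum_{x\in S}g(x)$. The classifier $f:D\to\{0,1\}$ predicts the label that the model considers more probable. It splits $D$ into two nonempty *sides*, the predicted positives $D_+$ and the predicted negatives $D_-$. Put $\rho=|D_+|/m$.

The *margin* $z(x)\in[0,M]$, with $M\ge2$, is the absolute value of the model's log-odds. The model thus claims the error probability $\hat\epsilon=1/(1+e^{z})$. The true error probability $\epsilon(x)=p(y\ne f(x)\mid x)$ is arbitrary. For fixed $\alpha\in(0,1)$, the $F_\alpha$-measure is $G=T/W$, where

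$$T=\int_{D_+}(1-\epsilon),\qquad N=\alpha\int_{D_+}\epsilon+(1-\alpha)\int_{D_-}\epsilon,\qquad W=T+N .$$

A *design* is a function $r>0$ with $\int_D r=1$. Instances are drawn independently with probabilities $r(x)/m$, and each draw receives a fresh label. With $w=\alpha f(x)+(1-\alpha)y$, the estimator of [10] is

$$\hat G=\frac{\sum_{i=1}^n f(x_i)y_i/r(x_i)}{\sum_{i=1}^n w_i/r(x_i)}. \tag{1}$$

The residual $Wf(x)y-Tw$ equals $N$ on a true positive, $-\alpha T$ on a false positive, $-(1-\alpha)T$ on a false negative, and zero otherwise. Given $x$, its second moment $h^2$ and its standard deviation $\sigma$ are

$$\begin{aligned}
h^2&=N^2(1-\epsilon)+\alpha^2T^2\epsilon, &\sigma&=(N+\alpha T)\sqrt{\epsilon(1-\epsilon)} &&\text{on }D_+,\\
h^2&=(1-\alpha)^2T^2\epsilon, &\sigma&=(1-\alpha)T\sqrt{\epsilon(1-\epsilon)} &&\text{on }D_-.
\end{aligned}$$

Define

$$V(r,\epsilon)=W^{-4}\int_D\frac{h^2}{r},\qquad V_0(r,\epsilon)=W^{-4}\int_D\frac{\sigma^2}{r}\le V(r,\epsilon). \tag{2}$$

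By the delta method, $V$ is the asymptotic variance of $\sqrt n(\hat G-G)$. This is Lemma 2 of [10] with the normalization $W^{-2}$ included, as in [9].

The quantity $V_0$ is the Cramér–Rao bound for design $r$. Indeed, one draw has diagonal Fisher information $r/(m\epsilon(1-\epsilon))$, and $|\partial G/\partial\epsilon(x)|=\sigma/(mW^2\sqrt{\epsilon(1-\epsilon)})$. The same formula gives the Cramér–Rao bound for sequential sampling, with $r(x)/m$ the expected share of labels spent on $x$. By Cauchy–Schwarz, the infima of $V$ and $V_0$ over $r$ are $W^{-4}(\int_D h)^2$ and $W^{-4}(\int_D\sigma)^2$.

The expected log-likelihood of the model falls short of that of the true conditional by the *excess log-loss*

$$\Delta(\epsilon)=\int_D \mathrm{kl}(\epsilon,\hat\epsilon),$$

where $\mathrm{kl}$ is the binary Kullback–Leibler divergence. For $\delta\ge0$, let

$$U(\delta)=\inf_r\sup_{\Delta(\epsilon)\le\delta}V(r,\epsilon),\qquad L(\delta)=\sup_{\Delta(\epsilon)\le\delta}\inf_rV_0(r,\epsilon)\le U(\delta).$$

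Thus $U(\delta)$ is the best guarantee for Equation 1 when $\delta$ is known. The stricter benchmark $L(\delta)$ allows an efficient estimator and a design that depends on $\epsilon$ itself. Our goal is to minimize the *overhead* $\sup_{\delta\ge0}\Gamma(r,\delta)$, where

$$\Gamma(r,\delta)=\sup_{\Delta(\epsilon)\le\delta}\frac{V(r,\epsilon)}{U(\delta)}.$$

We write $\Gamma_0\le\Gamma$ for this ratio with $V_0$ in the numerator. Upper bounds will be proved against $L$, and lower bounds for $\Gamma_0$.

## 2 Active Estimation through Mixtures of Temperatures

We begin with the case $\delta=0$. Here the method of [10] has variance $U(0)$, and only a constant factor remains to be gained.

**Proposition 1** (Exact Model). *On every pool, $U(0)\le(3+2\sqrt2)L(0)$. For each $\alpha\in(0,1)$, no smaller constant is valid for all pools and all $M$.*

*Proof.* Let $\epsilon=\hat\epsilon\le\frac12$. The residual takes a value $\xi_+\ge0$ with probability $1-\epsilon$, and a value $-\xi_-\le0$ otherwise. Moreover, $\int_D\xi_+(1-\epsilon)=NT=\int_D\xi_-\epsilon$. Using $\sqrt{1-\epsilon}\le\sqrt{\epsilon(1-\epsilon)}+1-\epsilon$, we get

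$$\int_D h\le\int_D\left(\xi_+\sqrt{1-\epsilon}+\xi_-\sqrt\epsilon\right)\le\int_D\left(\xi_+\sqrt{\epsilon(1-\epsilon)}+\xi_-(\epsilon+\sqrt\epsilon)\right)\le(1+\sqrt2)\int_D\sigma .$$

Squaring gives the bound. If $\hat\epsilon\to0$ on $D_+$ and $\hat\epsilon\to\frac12$ on $D_-$, then $\int_D\sigma\to NT>0$ and $\int_D h\to(1+\sqrt2)NT$. □

### 2.1 Least Favorable Label Distributions

For $\kappa,\mu\ge0$, define the *profile* $\phi(z)=1/v$, where $v\ge\sqrt2$ is the unique solution of

$$v+\kappa\ln(v^2-1)=\max\{\sqrt2,\ \kappa z+\mu\}. \tag{3}$$

Profiles are nonincreasing. They arise as square roots of the least favorable error probabilities. Informally, after a possible flat part, a profile decays like $e^{-z/2}$ while $v\ll\kappa$, and like the reciprocal of a linear function afterwards. The slow tail appears because an error at margin $z$ costs only about $z$ in log-likelihood.

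Call $r$ an *$A$-cover* if, for every profile $\phi$, each side $S$ and all $x\in S$,

$$r(x)\ge\frac{\phi(z(x))}{A\int_S\phi(z)}.$$

**Lemma 1** (Variance of a Cover). *If $r$ is an $A$-cover, then every $\epsilon$ satisfies*

$$V(r,\epsilon)\le12A\,\beta^{-4}L(\Delta(\epsilon)),\qquad\text{where }\beta=\alpha+(1-\alpha)T/\rho .$$

Note that $\beta$ is at least $\alpha$ and at least the true precision $T/\rho$. The next lemma shows that a few exponentials serve as approximate tangents to all profiles.

**Lemma 2** (Exponential Minorants). *Let $k\ge2$, $R=M^{1/(k-1)}$ and $\gamma_i=\frac12R^{1-i}$ for $i=1,\dots,k$. For every profile $\phi$ and every $z_0\in[0,M]$, there is an $i$ such that*

$$\phi(z)\ge\frac{\phi(z_0)\,e^{-\gamma_i(z-z_0)}}{R+2}\qquad\text{for all }z\in[0,M]. \tag{4}$$

Both lemmas are proved in the appendix.

### 2.2 One Sampling Distribution for All Likelihoods

With the exponents of Lemma 2, define, for $x$ on side $S$,

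$$r_k(x)=\frac1{2k}\sum_{i=1}^k\frac{e^{-\gamma_iz(x)}}{\int_Se^{-\gamma_iz}}. \tag{5}$$

**Theorem 1** (Upper Bound). *For every pool with margins at most $M$, every $k\ge2$ and every $\epsilon$,*

$$V(r_k,\epsilon)\le24k\left(M^{1/(k-1)}+2\right)\beta^{-4}L(\Delta(\epsilon)).$$

*In particular, for $k=1+\lceil\ln M\rceil$ the overhead is at most $114\,\alpha^{-4}(2+\ln M)$.*

*Proof.* Apply Lemma 2 at $z_0=z(x)$, and integrate Equation 4 over the side $S$ containing $x$. This yields

$$\frac{e^{-\gamma_iz(x)}}{\int_Se^{-\gamma_iz}}\ge\frac{\phi(z(x))}{(R+2)\int_S\phi(z)}.$$

Hence $r_k$ is a $2k(R+2)$-cover, and Lemma 1 applies. For the second claim, use $R\le e$, $\beta\ge\alpha$, and $L(\Delta(\epsilon))\le U(\delta)$ whenever $\Delta(\epsilon)\le\delta$. □

---

**Algorithm 1** Active Estimation with Mixed Temperatures

**input** Pool $D$, predictions $f$, margins $z$, budget $n$.

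1. Set $M=\max\{2,\max_xz(x)\}$ and $k=1+\lceil\ln M\rceil$.
2. Compute $r_k$ from Equation 5.
3. Draw $n$ instances independently with probabilities $r_k(x)/m$ and have them labeled.
4. **return** $\hat G$ from Equation 1.

---

Computing the design takes $O(mk)$ operations. It involves neither $\alpha$ nor a guess of $G$, so one sample serves every $\alpha$.

### 2.3 Finite Budgets

Variance bounds such as Theorem 1 also yield error bounds for every $n$.

**Proposition 2.** *Let $0<t\le\min\{G,1-G\}$. The probability that $\hat G$ is undefined or that $|\hat G-G|\ge t$ is at most $8V(r,\epsilon)/(nt^2)$.*

*Proof.* Let $\zeta=f(x)y-Gw$. Then $|\zeta|\ge tw$ and $\mathbb E[(\zeta/r)^2]=W^2V$. The event implies $\sum_i(\zeta_i-tw_i)/r(x_i)\ge0$ or $\sum_i(\zeta_i+tw_i)/r(x_i)\le0$. These sums have means $-ntW$ and $ntW$, and variances at most $4nW^2V$. Apply Chebyshev's inequality to each. □

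## 3 Lower Bounds

We now show that no design improves on the order $\ln M$ on all pools, and that a bounded number of temperatures cannot reach it. The symbol $c$ denotes positive constants that depend only on $\alpha$.

### 3.1 Hard Pools

Choose $s\in\{2,4\}$ and integers $J\ge2$ and $\nu\ge J+2$. Put $\rho=2^{-\nu}$ and $b=\ln(1/\rho)$. The side $D_+$ has mass $\rho$ and margin $M$. The side $D_-$ consists of blocks $B_0,\dots,B_J$. Block $B_j$ has mass $p_j$ and margin $b+d_j$, where

$$p_0=\rho,\quad d_0=0,\qquad\quad p_j=\frac{(1-2\rho)2^{j-1}}{2^J-1},\quad d_j=2b\,s^{j-1}\quad(j\ge1).$$

We require $d_J\le M/4$, so that all margins lie in $[0,M]$. A pool of $2^\nu(2^J-1)$ instances realizes these masses, and $p_1\ge2^{-J-1}\ge2\rho$.

For a design $r$, let $q_j=\int_{B_j}r$. The following lemma, proved in the appendix, shows that neglecting any block is costly at some likelihood.

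**Lemma 3** (Cost of Neglecting a Block). *Let $\omega=3$ if $s=4$, and $\omega=J+1$ if $s=2$. Every design satisfies*

$$\Gamma_0(r,0)\ge\frac c{q_0},\qquad\quad\Gamma_0(r,\rho d_l)\ge\frac{c\,(2/s)^{j-l}}{\omega\,q_j}\quad(1\le l\le j\le J).$$

### 3.2 Arbitrary Sampling Distributions

**Theorem 2** (Lower Bound). *For all sufficiently large $M$, there is a pool of at most $M^5$ instances, with margins at most $M$, on which every design $r$ has $\Gamma_0(r,\delta)\ge c\ln M$ for some $\delta\le M^{-3}$.*

*Proof.* Take $s=4$, $\nu=\lceil4\log_2M\rceil$, and the largest $J$ with $d_J\le M/4$. Then $J=(1+o(1))\log_4M$. For large $M$ the parameters are therefore admissible, and the pool has at most $M^5$ instances. Some $j\ge1$ has $q_j\le1/J$. Apply Lemma 3 with $l=j$, and note that $\rho d_j\le M^{-3}$. □

The overhead is thus unavoidable even if the model is known to be nearly correct. The dependence on the pool size can be settled as well.

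**Corollary 1** (Optimal Overhead). *Fix $\alpha\in(0,1)$. Over pools with at most $m$ instances and margins at most $M$, the worst-case value of the smallest achievable overhead is $\Theta(\ln\min\{M,m\})$.*

*Proof.* Order each side $S$ by increasing margin. Draw its $j$-th instance with probability $1/(2jH_{|S|})$, where $H_{|S|}$ is the harmonic number. Profiles are nonincreasing, so this instance carries at most a fraction $1/j$ of $\int_S\phi(z)$. The design is therefore a $2H_m$-cover, and Lemma 1 bounds its overhead by $O(\ln m)$. Theorem 1 gives $O(\ln M)$.

For the lower bound, apply Theorem 2 with $\min\{M,m^{1/5}\}$ in place of $M$. When this number is too small for Theorem 2, use that every overhead is at least one. □

### 3.3 Sampling Distributions with Few Temperatures

A *$k$-temperature design* has the form $\sum_{i=1}^ka_ie^{-\gamma_iz}$ on $D_-$, and is arbitrary on $D_+$. The coefficients $a_i\ge0$ and exponents $\gamma_i\ge0$ may depend on the pool in any way.

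**Theorem 3** (Number of Temperatures). *The following hold for all sufficiently large $M$, on pools with margins at most $M$.*

*(a) On some pool, every one-temperature design has $\sup_\delta\Gamma_0(r,\delta)\ge c\,e^{M/32}$.*

*(b) There are a pool and a number $\delta^*\le M^{-3}$ with the following property. For every $k'\ge1$, a temperature design with at most $k'$ exponents in $[0,\frac14]$ has $\Gamma_0(r,\delta^*)\ge c\,M^{1/k'}/\ln^3M$.*

*(c) On the pool of (b), every $k$-temperature design with $k\ge2$ has $\sup_\delta\Gamma_0(r,\delta)\ge c\,M^{1/(k-1)}/\ln^3M$.*

The proof is in the appendix. By Theorem 1, the exponent $1/(k-1)$ in part (c) is exact for every fixed $k\ge2$.

Changing a design by a bounded factor changes $\Gamma_0$ by a bounded factor. Since $e^{-z}/2\le\hat\epsilon\le e^{-z}$, Theorem 3 applies to the following rules.

**Plug-in and tempered sampling.** On $D_-$, the distribution of [10] is proportional to $\sqrt{\hat\epsilon}$. Passive sampling has exponent zero, and geometric interpolation between the two has one exponent in $[0,\frac12]$. By part (a), each has exponential overhead on some pool.

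**Uniform mixing and floors.** Mixing the plug-in distribution with the uniform one adds the exponent zero. Imposing a floor on the sampling probabilities does the same, up to a factor of two.

Each of these rules has at most one exponent in $[0,\frac14]$. By part (b), each can lose a factor $cM/\ln^3M$ even if its parameter is chosen with knowledge of $\delta$. Algorithm 1 loses $O(\ln M)$ without that knowledge.

## 4 Related Work

The estimator, its optimal design for a known conditional, and the use of test likelihood to describe model quality come from Sawade et al. [10]. Defensive mixtures are due to Hesterberg [3]. Mixing with the uniform distribution is used in active inference [12] and in recent work on tuning classifier cascades [6].

Closest to our study is the robust sampling method of Li, Zrnic, and Candès [5]. They minimize worst-case variance along a path from an initial rule to uniform sampling, recommend the geometric path, and by default use a Euclidean uncertainty set. Their guarantee compares against points on that path. We compare against all designs, for all Kullback–Leibler radii at once. Theorem 3(b) shows that, in our setting, the linear and geometric paths from the plug-in rule need not contain any nearly minimax design.

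Marchant and Rubinstein [7] and Poms et al. [9] update the design as labels arrive, and [5] also allows a burn-in sample. Our lower bounds concern designs fixed before any label is seen, and do not apply to such procedures. The benchmark $L$ in Theorem 1 and Proposition 1 does bound their worst-case Cramér–Rao variance from below.

Several of our tools are familiar. Least favorable distributions are central to robust statistics [4]. A cover dominates a family of distributions, as does Shtarkov's envelope in universal coding [11]. Owen and Zhou [8] compare a mixture proposal with its best component. Approximating slowly decaying functions by short exponential sums is standard [1]. The rank design in Corollary 1 follows the idea of Cohen's universal sample for monotone statistics [2].

## 5 Conclusions

When the model is right, the variance of active $F_\alpha$-estimation is within the sharp factor $3+2\sqrt2$ of the best Cramér–Rao bound. When the likelihood is unknown, much more can be gained. Averaging over temperatures reduces the worst-case overhead from exponential to logarithmic in the largest margin, and no fixed sampling distribution achieves a smaller order.

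These statements concern fixed $\alpha\in(0,1)$ and worst-case label distributions. The constants in Theorems 1 to 3 are not optimized, and the separations are asymptotic in $M$. We have not measured the gains on real data.

## Appendix

### Proof of Lemma 1

Let $\bar\epsilon=\min\{\epsilon,\frac12\}$. Then $\epsilon\le2\bar\epsilon$. Also $\Delta(\bar\epsilon)\le\Delta(\epsilon)$, because $\hat\epsilon\le\frac12$. We first find, on each side $S$, a function $\epsilon':S\to[0,\frac12]$ with

$$\int_S\mathrm{kl}(\epsilon',\hat\epsilon)\le\int_S\mathrm{kl}(\bar\epsilon,\hat\epsilon),\qquad\int_S\epsilon'\le\int_S\bar\epsilon,\qquad\int_S\frac{\bar\epsilon}r\le A\left(\int_S\sqrt{\epsilon'}\right)^2. \tag{6}$$

Relax the first two inequalities by $\eta>0$. Let $\epsilon^*$ maximize $2\int_S\sqrt{\epsilon'}$ over $[0,\frac12]^S$ subject to the relaxed constraints. This is a concave program, and $\bar\epsilon$ satisfies both constraints strictly. Hence there are multipliers $\kappa,\mu\ge0$ such that $\epsilon^*(x)$ maximizes

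$$t\mapsto2\sqrt t-\kappa\,\mathrm{kl}(t,\hat\epsilon(x))-\mu t\qquad\text{on }[0,\tfrac12].$$

In terms of $v=t^{-1/2}$, the derivative with respect to $t$ is $v+\kappa\ln(v^2-1)-\kappa z(x)-\mu$. It decreases strictly in $t$, from $+\infty$ to $\sqrt2-\kappa z(x)-\mu$. Therefore $\sqrt{\epsilon^*}=\phi(z)>0$, with $\phi$ the profile of Equation 3.

The derivative of the objective at $\epsilon^*$ in the feasible direction $\bar\epsilon-\epsilon^*$ is nonpositive. This means $\int_S\bar\epsilon/\phi(z)\le\int_S\phi(z)$. The cover property now gives

$$\int_S\frac{\bar\epsilon}r\le A\int_S\phi(z)\int_S\frac{\bar\epsilon}{\phi(z)}\le A\left(\int_S\sqrt{\epsilon^*}\right)^2 .$$

By compactness, $\epsilon^*$ has a limit point $\epsilon'$ as $\eta\to0$. By continuity, $\epsilon'$ satisfies Equation 6.

Combine the two sides into one function $\epsilon'$ on $D$. Bars and primes will mark quantities computed from $\bar\epsilon$ and $\epsilon'$. We have $T\le\bar T\le T'$, $\rho\le2\bar T$ and $N\le2\bar N$. The constant profile shows that $r\ge1/(A\rho)$ on $D_+$. Since $\sqrt{t(1-t)}\ge t$ on $[0,\frac12]$, we also have $\int_D\bar\sigma\ge\bar T\bar N$. Thus

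$$N^2\int_{D_+}\frac{1-\epsilon}r\le AN^2\rho T\le8A(\bar N\bar T)^2\le8A\left(\int_D\bar\sigma\right)^2 .$$

By Equation 6 and $\epsilon'\le2\epsilon'(1-\epsilon')$, the remaining part of $\int_Dh^2/r$ satisfies

$$T^2\left(\alpha^2\int_{D_+}\frac\epsilon r+(1-\alpha)^2\int_{D_-}\frac\epsilon r\right)\le2AT'^2\left(\alpha\int_{D_+}\sqrt{\epsilon'}+(1-\alpha)\int_{D_-}\sqrt{\epsilon'}\right)^2\le4A\left(\int_D\sigma'\right)^2 .$$

Both $\bar\epsilon$ and $\epsilon'$ have excess log-loss at most $\Delta(\epsilon)$. Adding the two bounds therefore gives

$$W^4V(r,\epsilon)\le A\,(8\bar W^4+4W'^4)\,L(\Delta(\epsilon)).$$

Finally, $W=\beta\rho+(1-\alpha)\int_{D_-}\epsilon$, while both $\bar W$ and $W'$ are at most $\rho+(1-\alpha)\int_{D_-}\epsilon\le W/\beta$. □

### Proof of Lemma 2

If $\kappa=0$, the profile is constant and $\gamma_k=1/(2M)$ works. Let $\kappa>0$, and put

$$v=1/\phi(z),\quad v_0=1/\phi(z_0),\quad y=v/v_0,\quad u=v_0/\kappa,\quad d=z-z_0 .$$

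We need an exponent $\gamma$, independent of $z$, with $ye^{-\gamma d}\le R+2$. Subtracting Equation 3 at $z_0$ from Equation 3 at $z$ gives

$$v-v_0+\kappa\ln\frac{v^2-1}{v_0^2-1}\le\max\{\sqrt2,\kappa z+\mu\}-\kappa z_0-\mu .$$

If $y>1$, the maximum equals $\kappa z+\mu$, and the fraction is at least $y^2$. If $y\le1$, the maximum is at most $v+\kappa z+\mu$, and the fraction is at least $y^2/2$. Consequently,

$$d\ge u(y-1)+2\ln y\quad(y>1),\qquad\quad d\ge2\ln y-(u+1)\quad(y\le1). \tag{7}$$

Suppose first that $\gamma_k(u+1)>1$. Then $u>M$, and we take $\gamma=\gamma_k$. For $y>1$, Equation 7 gives $d>0$ and $y\le1+M/u\le2$. For $y\le1$, we have $ye^{-\gamma d}\le\sqrt e$. Both bounds are below $R+2$.

Otherwise, let $\gamma$ be the largest $\gamma_i$ with $\gamma_i(u+1)\le1$. Equation 7 settles three cases.

- If $y\le1$, then $ye^{-\gamma d}\le e\,y^{1-2\gamma}\le e$.
- If $y>1$ and $\gamma=\frac12$, then $ye^{-\gamma d}\le1$.
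- If $y>1$ and $\gamma<\frac12$, maximality gives $u>1$ and $R\gamma(u+1)>1$. Hence $\gamma u>1/(2R)$, and $ye^{-\gamma d}\le(1+d/u)e^{-\gamma d}\le1+1/(e\gamma u)\le1+R$. □

### Proof of Lemma 3

Write $\lambda=d_l$, so that $1\le\lambda\le M/4$, and let $d=z-b$ on $D_-$. For $t\in[0,1]$ and real $a$, the variational inequality for the divergence gives

$$ta\le\mathrm{kl}(t,\hat\epsilon)+\ln(1-\hat\epsilon+\hat\epsilon e^a)\le\mathrm{kl}(t,\hat\epsilon)+e^{a-z}.$$

Let $\Delta(\epsilon)\le\rho\lambda$. Taking $a=M$ on $D_+$ gives $M\int_{D_+}\epsilon\le\rho\lambda+\rho\le\rho M/2$. Taking $a=d$ on $D_-$ gives $\int_{D_-}\epsilon d\le\rho\lambda+\rho$. Hence

$$W\ge T\ge\rho/2,\qquad\int_{D_-}\epsilon\,d\le2\rho\lambda. \tag{8}$$

*A design tuned to $\delta=\rho\lambda$.* Let $Z=\int_{D_-}1/(d+\lambda)$. Then

$$\lambda Z\le\sum_{i\le l}p_i+\sum_{i>l}p_i\frac{d_l}{d_i}\le p_l\Big(2+\sum_{i=l+1}^J(2/s)^{i-l}\Big)\le\omega p_l .$$

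Let $\tilde r=1/(2\rho)$ on $D_+$ and $\tilde r=1/(2Z(d+\lambda))$ on $D_-$. We have $h\le W$ on $D_+$, as well as $T\le W$ and $(1-\alpha)\int_{D_-}\epsilon\le W$. With Equation 8, these give

$$V(\tilde r,\epsilon)\le\frac{2\rho^2}{W^2}+\frac{2Z(2\rho\lambda+\lambda W)}{W^2}\le8+\frac{20\lambda Z}\rho .$$

Since $p_l\ge2\rho$ and $\omega\ge3$, it follows that $U(\rho\lambda)\le22\,\omega p_l/\rho$.

*A shift concentrated on $B_j$.* Let $\epsilon=\hat\epsilon$ outside $B_j$. On $B_j$, let $\epsilon$ equal

$$\theta=\frac{\rho\lambda}{2p_jd_j}\le\frac14 .$$

On this block, $\rho e^{-d_j}/2\le\hat\epsilon\le\rho e^{-d_j}\le\rho/(2d_j)\le\theta$. Also $\theta/\hat\epsilon\le e^{d_j}/p_j\le e^{d_j+b}\le e^{2d_j}$. Therefore

$$\Delta(\epsilon)\le p_j\theta\ln(\theta/\hat\epsilon)\le\rho\lambda .$$

We have $\int_{D_-}\epsilon\le\frac32\rho$, so $W\le3\rho$. Equation 8 gives $T\ge\rho/2$, and Cauchy–Schwarz gives $\int_{B_j}1/r\ge p_j^2/q_j$. Thus

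$$V_0(r,\epsilon)\ge\frac{(1-\alpha)^2(\rho/2)^2}{(3\rho)^4}\cdot\frac\theta2\cdot\frac{p_j^2}{q_j}=\frac{(1-\alpha)^2}{1296}\cdot\frac{p_l\,(2/s)^{j-l}}{\rho\,q_j}.$$

Dividing by the bound on $U(\rho\lambda)$ proves the second inequality of the lemma.

*The case $\delta=0$.* Here $\epsilon=\hat\epsilon$. All margins outside $B_0$ are at least $3b$, so $\int_D\sqrt{\hat\epsilon}\le2\rho^{3/2}$. Since $N\le\int_D\sqrt{\hat\epsilon}$ and $T\le\rho$,

$$\int_Dh\le N\rho+T\int_D\sqrt{\hat\epsilon}\le4\rho^{5/2}.$$

Hence $W^4U(0)\le16\rho^5$. On $B_0$ we have $\hat\epsilon(1-\hat\epsilon)\ge\rho/4$. Together with $T\ge\rho/2$ and $\int_{B_0}1/r\ge\rho^2/q_0$, this gives $W^4V_0(r,\hat\epsilon)\ge(1-\alpha)^2\rho^5/(16q_0)$. The first inequality follows. □

### Proof of Theorem 3

Take $s=2$. Lemma 3 with $l=1$ gives, for $\delta^*=\rho d_1$,

$$\Gamma_0(r,0)\ge\frac c{q_0},\qquad\Gamma_0(r,\delta^*)\ge\frac c{(J+1)\,t},\qquad\text{where }t=\min_{2\le j\le J}q_j. \tag{9}$$

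Let $\pi_\gamma$ be the distribution on $\{0,\dots,J\}$ proportional to $p_je^{-\gamma d_j}$. For a temperature design, $(q_j)$ is a nonnegative combination of the $\pi_{\gamma_i}$ with total weight at most one. Hence $q_j\le\max_i\pi_{\gamma_i}(j)$.

Put $\tau=\sqrt\rho/p_1\le2^{J+1-\nu/2}$. We compare each block with $B_1$, using $e^{-d_1/4}=\sqrt\rho$ and $d_j-d_1\ge d_1$ for $j\ge2$. This shows

$$\gamma\le\tfrac14\ \Rightarrow\ \pi_\gamma(0)\le\tau,\qquad\quad\gamma>\tfrac14\ \Rightarrow\ \pi_\gamma(j)\le\tau\ \text{ for all }j\ge2. \tag{10}$$

*(a)* Let $J=2$ and $\nu=\lfloor M/(16\ln2)\rfloor$. Then $d_2\le M/4$ and $\tau\le12e^{-M/32}$. With one exponent, Equation 10 forces $q_0\le\tau$ or $q_2\le\tau$. Equation 9 gives the claim.

*(b)* Let $\nu=\lceil4\log_2M\rceil$, and let $J$ be largest with $d_J=2^Jb\le M/4$. For large $M$ these parameters are admissible, and

$$2^J>M/(8b),\qquad J+1\le\log_2M,\qquad\tau\le1/M,\qquad\delta^*\le M^{-3}.$$

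If $t\le1/M$, Equation 9 suffices. Suppose $t>1/M$. By Equation 10, each $j\ge2$ then satisfies $\pi_\gamma(j)\ge t$ for one of the at most $k'$ exponents $\gamma\le\frac14$.

We bound the number of indices that one such exponent can serve. Let $j_1\le j_2$ be the first and last indices in $\{2,\dots,J\}$ with $\pi_\gamma(j)\ge t$. From

$$t\le\frac{\pi_\gamma(j_2)}{\pi_\gamma(j_2-1)}=2e^{-\gamma d_{j_2-1}}$$

we obtain $\gamma d_{j_2-1}\le\ln(2M)$. Put $j'=j_2-1-\lceil\log_2\ln(2M)\rceil$. If $j'\ge j_1$, then $\gamma d_{j'}\le1$, and so $1\ge\pi_\gamma(j')\ge2^{j'-j_1}t/e$. Thus $j'-j_1\le\log_2(e/t)$, and this inequality is trivial if $j'<j_1$. It follows that

$$j_2-j_1+1\le\log_2\frac{22\ln(2M)}t .$$

All $J-1$ indices must be served by at most $k'$ exponents. Therefore

$$\frac1t\ge\frac{2^{(J-1)/k'}}{22\ln(2M)}\ge\frac{M^{1/k'}}{352\,b\ln(2M)}.$$

Since $b$ and $J$ are $O(\ln M)$, Equation 9 proves (b).

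*(c)* If all exponents are at most $\frac14$, then $q_0\le\tau\le1/M$, and so $\Gamma_0(r,0)\ge cM$. Otherwise, part (b) applies with $k'=k-1$. □

## References

[1] G. Beylkin and L. Monzón. On approximation of functions by exponential sums. *Applied and Computational Harmonic Analysis*, 19:17–48, 2005.

[2] E. Cohen. Multi-objective weighted sampling. In *IEEE Workshop on Hot Topics in Web Systems and Technologies*, 2015.

[3] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37:185–194, 1995.

[4] P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

[5] P. Li, T. Zrnic, and E. Candès. Robust sampling for active statistical inference. arXiv:2511.08991, 2025.

[6] N. Marchant, R. Borovica-Gajic, B. Rubinstein, and O. Ohrimenko. ACTIS: Adaptive cascade tuning for semantic filters with statistical guarantees. arXiv:2611.35595, 2026.

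[7] N. Marchant and B. Rubinstein. Needle in a haystack: Label-efficient evaluation under extreme class imbalance. In *Proceedings of KDD*, 2021.

[8] A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association*, 95:135–143, 2000.

[9] F. Poms et al. Low-shot validation: Active importance sampling for estimating classifier performance on rare categories. arXiv:2109.05720, 2021.

[10] C. Sawade, N. Landwehr, and T. Scheffer. Active estimation of F-measures. In *Advances in Neural Information Processing Systems*, 2010.

[11] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[12] T. Zrnic and E. Candès. Active statistical inference. In *Proceedings of the International Conference on Machine Learning*, 2024.
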